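\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cone}{cone}

\title{Exact Convexification of Mixed-Integer Recourse\\ by Sliding Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
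\maketitle

\begin{abstract}
The expected recourse function of a stochastic mixed-integer program is usually nonconvex, and existing theory bounds its distance to a convex function. We show that randomness in the right-hand side can remove the nonconvexity altogether. For every rational recourse matrix there is a bounded random vector whose presence in the right-hand side makes the expected recourse function exactly convex, whatever the costs and the remaining randomness. The same holds for all expected cost-to-go functions of a multistage model. For two-stage models in standard form, a second construction, with exponential tails, has a scale polynomial in the number of variables and the largest subdeterminant. Under normal noise with standard deviation $\sigma$, these results give convex approximations with uniform error $e^{-\Omega(\sigma^2)}$, where total-variation bounds give $O(1/\sigma)$. This rate is optimal up to the constant in the exponent. Rationality cannot be dropped, and averaging along the coordinate axes fails already for a totally unimodular model with two rows.
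\end{abstract}

\tableofcontents

\section{Introduction}

A two-stage stochastic mixed-integer program has the form
\begin{equation}\label{eq:first}
\min_{x\in X}\ c^\top x+Q(x),\qquad Q(x):=\E[v(\omega-Tx)],
\end{equation}
with second-stage value function
\begin{equation}\label{eq:second}
v(s):=\min\{q^\top y: Wy=s,\ y\in Y\},\qquad Y:=\Z_+^p\times\R_+^{n-p},\qquad s\in\R^m.
\end{equation}
Inequalities are included through slack variables. We make the usual assumptions that $WY=\R^m$ and that $\cD:=\{\lambda:W^\top\lambda\le q\}$ is nonempty, so that $v$ is finite.

Without integer variables, $Q$ is convex for every distribution. With them, $v$ oscillates and may jump, and the only remaining source of convexity is the expectation. We ask whether the expectation can restore convexity completely. The answer is yes for every rational $W$. It suffices that $\omega$ contain a certain bounded independent summand that depends only on $W$.

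\subsection*{From error bounds to exact convexity}

For simple integer recourse the question is settled. Klein Haneveld, Stougie and van der Vlerk \cite{KSV} describe all densities for which $\E\lceil\omega-x\rceil^+$ is convex: $\omega$ must contain an independent summand that is uniform on a unit interval. Their result underlies the $\alpha$-approximations, and it has been used to make distributionally robust simple integer recourse convex \cite{BRM}. The argument is one-dimensional.

For coupled constraints, the literature replaces $Q$ by a convex function and bounds the error \cite{Vlerk,RVK,RSVK,BR}. The general bound of Romeijnders, Schultz, van der Vlerk and Klein Haneveld \cite{RSVK} is linear in the total variations of the conditional densities. For normal distributions with standard deviation $\sigma$ it is $O(1/\sigma)$. Higher-order refinements are available for simple integer recourse \cite{LRV}, and Vitali-variation bounds in two dimensions \cite{KRU}. In the multistage case, nonconvex cost-to-go functions are handled by nonlinear or scaled cuts \cite{ZS,RL}. We know of no earlier exact convexity theorem for general mixed-integer recourse.

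Our starting point is the work of Kryeziu \cite{Kry}, who analyzes approximation errors through commuting averages over the coordinate slices of a box. He shows that a convex approximation can match the slice averages of $v$ only if those averages are themselves convex, and that they need not be, even under total unimodularity. This suggests looking for other commuting averages that always turn $v$ into a convex function. Two changes are enough. The averaging segment must slide with the base point, and finitely many directions besides the coordinate axes must be allowed. A product of such averages is an expectation with respect to bounded noise.

\subsection*{Exchanges and curvature}

The closest structural results are due to Eisenbrand and Rothvoss \cite{ER} and Ligthart \cite{Lig}. They show that the value function of a pure integer program is convex extensible on each coset of a suitable lattice $M\Z^m$, for linear and separable convex costs respectively. This controls second differences along lattice vectors. A finite product of averages then gives convexity along finitely many directions, whereas we need all directions.

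Our first proof therefore establishes a mixed inequality, for pairs of directions in a common cone of a finite family. As in \cite{Lig}, we exchange an integer piece of the difference of two solutions. The piece is found by a variant of the Carath\'eodory argument for dilated lattice polytopes \cite{BGT,HH}. The mixed inequality is familiar from the theory of test sets \cite{MSW}, and a special case of it appears in convexity criteria for three-direction box splines \cite{DM}. What is new here is that it survives mixed-integer minimization followed by averaging. It can therefore be passed from stage to stage.

This construction uses many long segments. Our second proof uses only the columns of $W$, together with a slowly varying density. By Gomory's periodicity \cite{Gom}, which also underlies \cite{RSVK}, averaging along the columns confines all curvature to neighborhoods of the walls between the LP basis cones. Each wall carries positive total curvature. Points near several walls are rare, much as in the isolation arguments of smoothed analysis \cite{BV}. The main step is to bound the curvature at such points by that of the adjacent walls, direction by direction and uniformly in $q$.

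\subsection*{Contributions}

\begin{itemize}
\item Bounded noise that depends only on the constraint matrices makes the expected recourse function exactly convex, in two stages (Corollary~\ref{cor:two}) and in any finite number of stages (Theorem~\ref{thm:multi}).
\item Let $W$ be integral, with largest $m\times m$ subdeterminant $\Delta$ in absolute value. Then noise of scale $(2n\Delta)^9$ along the columns of $W$ suffices for \eqref{eq:first}--\eqref{eq:second}. The Hessian is moreover comparable to that of the LP relaxation (Theorem~\ref{thm:poly}).
\item Under normal noise, the expected recourse and cost-to-go functions are within $e^{-\Omega(\sigma^2)}$ of convex functions. In two stages with convex $X$, stationary points are globally optimal up to an exponentially small error (Theorems~\ref{thm:gauss} and~\ref{thm:gaussmulti}).
\item Oblique directions and rationality are both needed, and the normal rate is optimal. Replacing $v$ by a convex function while keeping the distribution cannot beat order $1/\sigma$ (Section~\ref{sec:obstr}).
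\end{itemize}

Section~\ref{sec:setup} introduces the averages. Sections~\ref{sec:bounded} and~\ref{sec:poly} contain the two constructions and can be read independently. Section~\ref{sec:gauss} treats normal distributions, using a one-dimensional lemma proved in Appendix~\ref{app:gauss}. Section~\ref{sec:obstr} gives the obstructions.

\section{Problem setup and sliding averages}\label{sec:setup}

We use the following form of the mixed-integer sensitivity theorem \cite{BJ,CGST}. Let $Y$ be the set of mixed-integer points of a rational polyhedron, and let $W$ be rational with $WY=\R^m$. There is a constant $C$ such that, for every $y\in Y$ and $s'\in\R^m$, some $y'\in Y$ satisfies
\begin{equation}\label{eq:sens}
Wy'=s',\qquad |y'-y|\le C(1+|s'-Wy|).
\end{equation}
In particular $v$ is locally bounded and grows at most linearly. Value functions with a continuous objective on $Y$ are Borel, since their strict sublevel sets are $\sigma$-compact.

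\subsection{Sliding averages}

For a locally bounded Borel function $\varphi:\R^m\to\R$ and $r\in\R^m$, set
\[
A_r\varphi(s):=\int_{-1/2}^{1/2}\varphi(s+tr)\,dt,\qquad
\delta_r\varphi(s):=\varphi(s+r)-\varphi(s).
\]
All these operators commute, and $A_r$ preserves nonnegativity. Comparing the intervals of integration gives
\begin{equation}\label{eq:slide}
\delta_{\alpha r}A_r\varphi(s)=\int_0^\alpha\delta_r\varphi\bigl(s+(t-\tfrac12)r\bigr)\,dt,\qquad\alpha\in\R.
\end{equation}
For a finite list $\cR$ of vectors, define
\[
\cA_\cR:=\prod_{r\in\cR}A_r^2,\qquad \xi_\cR:=\sum_{r\in\cR}(U_r+U_r')\,r,
\]
where all $U_r,U_r'$ are independent and uniform on $[-\frac12,\frac12]$. Then $\cA_\cR\varphi(s)=\E[\varphi(s+\xi_\cR)]$. The vector $\xi_\cR$ is bounded and symmetric, and its law is a box spline.

\subsection{Convexity with respect to a cone cover}

\begin{definition}[Cone cover and $\cF$-convexity]
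A \emph{cone cover} of $\R^n$ is a finite family $\cF$ of rational polyhedral cones with union $\R^n$. A function $g:\R^n\to\R\cup\{+\infty\}$ is \emph{$\cF$-convex} if
\begin{equation}\label{eq:Fconvex}
g(y+a)+g(y+b)\le g(y)+g(y+a+b)
\end{equation}
for all $y\in\R^n$ and all $a,b$ in a common cone of $\cF$.
\end{definition}

\begin{lemma}[Elementary properties]\label{lem:calc}
\leavevmode
\begin{enumerate}
\item[(i)] Affine functions are $\cF$-convex for every $\cF$. If $\nu$ is rational and $\phi:\R\to\R\cup\{+\infty\}$ is convex, then $\phi(\nu^\top y)$ is $\cF$-convex for the cover by the two half-spaces $\pm\nu^\top y\ge0$.
\item[(ii)] For fixed $\cF$, translations and expectations preserve $\cF$-convexity. Sums preserve it after passing to the pairwise intersections of the two covers. Rational linear substitutions preserve it after passing to the preimages of the cones.
\item[(iii)] A finite, locally bounded, $\cF$-convex function is convex.
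\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) expresses the monotonicity of the increments of a univariate convex function. Part (ii) follows directly from \eqref{eq:Fconvex}. Taking $a=b$ gives midpoint convexity, which implies convexity for locally bounded functions.
\end{proof}

Write $\iota_P$ for the function equal to $0$ on $P$ and $+\infty$ elsewhere. If $P$ is a rational polyhedron, the lemma shows that $q^\top y+\iota_P(y)$ is $\cF$-convex for a cover that depends only on the constraint matrix of $P$.

\section{Exact convexity under bounded noise}\label{sec:bounded}

\begin{theorem}[Convexification by sliding averages]\label{thm:main}
Let $W\in\mathbb Q^{m\times n}$ and let $\cF$ be a cone cover of $\R^n$. There are a finite set $\cR\subset\Z^m$ and a cone cover $\cG$ of $\R^m$, depending only on $W$ and $\cF$, with the following property. Let $g$ be $\cF$-convex, let $0\le p\le n$, and suppose that
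\[
v_g(s):=\inf\{g(y):Wy=s,\ y\in\Z^p\times\R^{n-p}\}
\]
is finite, Borel and locally bounded. Then $\cA_\cR v_g$ is $\cG$-convex. In particular, $s\mapsto\E[v_g(s+\xi_\cR)]$ is convex.
\end{theorem}

\subsection{The directions and an integer splitting lemma}

Subdividing the cones of $\cF$ preserves $\cF$-convexity. By Carath\'eodory's theorem we may therefore assume that each cone is $\cone(G):=G\R_+^k$ for an integer matrix $G$ with $k\le n$ columns. Call a matrix $E$ \emph{basic} if it consists of linearly independent columns of one of the matrices $WG$. The empty matrix, with cone $\{0\}$, is allowed. There are finitely many basic matrices, and each has a rational left inverse. Hence there is a positive integer $M$ such that
\begin{equation}\label{eq:modulus}
E\text{ basic},\quad E\mu\in M\Z^m\quad\Longrightarrow\quad\mu\text{ is integral}.
\end{equation}

Choose a finite set $\mathcal N$ of rational vectors such that $\cone(E)$, for every basic $E$, is an intersection of half-spaces $\{\nu^\top s\ge0\}$ with $\nu\in\mathcal N$. A \emph{chamber} is a cone obtained by imposing, for each $\nu\in\mathcal N$, one of the inequalities $\nu^\top s\ge0$ and $\nu^\top s\le0$. The chambers cover $\R^m$. For a chamber $K$ and a basic $E$,
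\begin{equation}\label{eq:chamber}
a,b\in K,\quad a+b\in\cone(E)\quad\Longrightarrow\quad a,b\in\cone(E).
\end{equation}
Indeed, $\nu^\top a$ and $\nu^\top b$ never have strictly opposite signs, so both are nonnegative when their sum is.

Fix for every chamber a finite set of generators in $M\Z^m$. A \emph{chain} is a sequence
\[
r_i=\rho_1+\dots+\rho_i,\qquad i=1,\dots,k,\qquad k\le m,
\]
where $\rho_1,\dots,\rho_k$ are distinct generators of one chamber. Define
\[
\cR:=\{nr: r\text{ belongs to a chain}\},\qquad
\cG:=\{\cone(r_1,\dots,r_k):(r_1,\dots,r_k)\text{ is a chain}\}.
\]
Every point of a chamber can be written as $\sum_{i\le k}\alpha_i\rho_i$ with $k\le m$ and $\alpha_1\ge\dots\ge\alpha_k\ge\alpha_{k+1}:=0$. It then equals $\sum_i(\alpha_i-\alpha_{i+1})r_i$. Thus $\cG$ is a cone cover.

\begin{lemma}[Integer splitting]\label{lem:split}
Let $C\in\cF$, let $K$ be a chamber, and let $r\in K\cap M\Z^m$. If $d\in C$ and $Wd\in2nr+K$, then there is $z\in C\cap\Z^n$ with $Wz=nr$ and $d-z\in C$.
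\end{lemma}

\begin{proof}
We first assume only that $Wd=(n+1)r+b$ with $b\in K$, and find $z_0\in C\cap\Z^n$ with $Wz_0=r$ and $d-z_0\in C$.

Write $C=G\R_+^k$ and $d=G\lambda$ with $\lambda\ge0$. The point $\lambda$ lies in the pointed polyhedron $\{\lambda'\in\R_+^k:WG\lambda'=Wd\}$. It is therefore a convex combination of at most $n+1$ vertices plus a nonnegative recession direction. One of these vertices, say $\lambda^*$, has weight at least $1/(n+1)$, so $\lambda\ge\lambda^*/(n+1)$.

The columns of $WG$ on the support of $\lambda^*$ form a basic matrix whose cone contains $(n+1)r+b$. By \eqref{eq:chamber} there are $\mu,\mu'\ge0$, vanishing outside that support, with $WG\mu=r$ and $WG\mu'=b$. Linear independence gives $\lambda^*=(n+1)\mu+\mu'$, and hence $\lambda\ge\mu$. By \eqref{eq:modulus}, $\mu$ is integral. So $z_0:=G\mu$ has the required properties.

Now apply this step $n$ times. After $j<n$ steps the remainder lies in $C$, and its image lies in $(2n-j)r+K\subset(n+1)r+K$, so the next step is possible. Let $z$ be the sum of the $n$ extracted vectors.
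\end{proof}

The vector $d$ need not be integral. This is why continuous variables cause no difficulty below.

\subsection{Proof of the convexification theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a chain $(r_1,\dots,r_k)$ in a chamber $K$, indices $i\le j$, and $s\in\R^m$. Let $y,y'\in\Z^p\times\R^{n-p}$ satisfy $Wy=s$ and $Wy'=s+nr_i+nr_j$. The difference $d:=y'-y$ lies in some $C\in\cF$, and
\[
Wd=2nr_i+n(r_j-r_i)\in2nr_i+K.
\]
Take $z$ from Lemma~\ref{lem:split} with $r=r_i$. Since $z$ is integral, $y+z$ and $y'-z$ lie in $\Z^p\times\R^{n-p}$. Their images are $s+nr_i$ and $s+nr_j$. As $z$ and $d-z$ lie in $C$, inequality \eqref{eq:Fconvex} yields
\[
v_g(s+nr_i)+v_g(s+nr_j)\le g(y+z)+g(y'-z)\le g(y)+g(y').
\]
Taking the infimum over $y$ and $y'$ proves
\begin{equation}\label{eq:mixed}
\delta_{nr_i}\delta_{nr_j}v_g\ge0\quad\text{on }\R^m,\qquad 1\le i,j\le k.
\end{equation}

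Two applications of \eqref{eq:slide} turn \eqref{eq:mixed} into $\delta_{\alpha r_i}\delta_{\beta r_j}A_{nr_i}A_{nr_j}v_g\ge0$ for all real $\alpha,\beta\ge0$. The product $\cA_\cR$ contains $A_{nr_i}A_{nr_j}$, also when $r_i=r_j$, and its other factors preserve nonnegativity. Therefore
\[
\delta_{\alpha r_i}\delta_{\beta r_j}\cA_\cR v_g\ge0,\qquad\alpha,\beta\ge0.
\]
Finally, let $a=\sum_i\alpha_ir_i$ and $b=\sum_j\beta_jr_j$ have nonnegative coefficients. By telescoping, $\delta_a\delta_b$ is a sum of translates of the operators $\delta_{\alpha_ir_i}\delta_{\beta_jr_j}$. Hence $\delta_a\delta_b\cA_\cR v_g\ge0$, which is $\cG$-convexity. Convexity follows from Lemma~\ref{lem:calc}(iii).
\end{proof}

\begin{corollary}[Two-stage recourse]\label{cor:two}
For every rational $W$ there is a finite set $\cR\subset\Z^m$ with the following property. Let $(q,T,h)$ have any joint distribution, and let $\omega=h+\xi_\cR$ with $\xi_\cR$ independent of $(q,T,h)$. If $v$ is almost surely finite and $v(\omega-Tx)$ is integrable for every $x$, then $Q$ is convex.
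\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the cover by orthants and $g(y)=q^\top y+\iota_{\R^n_+}(y)$. Then $Q(x)=\E[(\cA_\cR v)(h-Tx)]$ is an expectation of convex functions of $x$.
\end{proof}

\subsection{Multistage recourse}\label{sec:multi}

For $t=1,\dots,\bar t$, consider the dynamic programming equations
\begin{equation}\label{eq:dp}
\begin{aligned}
v_t(s,q)&:=\inf\{q^\top y+Q_{t+1}(y):W_ty=s,\ y\in Y_t\},\\
Q_t(x)&:=\E[v_t(\omega_t-T_tx,q_t)],\qquad Q_{\bar t+1}:=0.
\end{aligned}
\end{equation}
The matrices $W_t,T_t$ are rational. The set $Y_t$ consists of the mixed-integer points of a rational polyhedron $P_t\subset\R_+^{n_t}$, and $W_tY_t=\R^{m_t}$. Binary variables and deterministic side constraints are thus allowed, and they receive no noise. The pairs $(q_t,\omega_t)$ are independent across stages, $q_t$ is nonnegative and bounded, and $\E|\omega_t|<\infty$.

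In all cases considered below $Q_{t+1}$ is continuous, being convex or a normal convolution, so $v_t$ is Borel. Backward induction with \eqref{eq:sens} shows that the functions in \eqref{eq:dp} are finite and nonnegative, and that
\begin{equation}\label{eq:coarse}
|v_t(s,q_t)-v_t(s',q_t)|\le C_t(1+|s-s'|),
\end{equation}
with constants $C_t$ that do not depend on the laws of the right-hand sides.

\begin{theorem}[Convex cost-to-go functions]\label{thm:multi}
There are finite sets $\cR_t\subset\Z^{m_t}$, depending only on the matrices $W_1,T_1,\dots,W_{\bar t},T_{\bar t}$ and on the constraint matrices of $P_1,\dots,P_{\bar t}$, with the following property. If $\omega_t=h_t+\xi_{\cR_t}$ for every $t$, with $\xi_{\cR_t}$ independent of $(q_t,h_t)$, then $Q_1,\dots,Q_{\bar t}$ are convex.
\end{theorem}

\begin{proof}
We show by backward induction that $Q_t$ satisfies \eqref{eq:Fconvex} for a cover determined by the stated matrices. This is clear for $Q_{\bar t+1}$. If it holds for $Q_{t+1}$, Lemma~\ref{lem:calc} shows that
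\[
g(y)=q^\top y+\iota_{P_t}(y)+Q_{t+1}(y)
\]
is $\cF_t$-convex for a cover $\cF_t$ determined by the same matrices and independent of $q$. Let $\cR_t$ and $\cG_t$ be given by Theorem~\ref{thm:main} for $(W_t,\cF_t)$. Then $\cA_{\cR_t}v_t(\cdot,q)$ is $\cG_t$-convex for every $q$, and
\[
Q_t(x)=\E\bigl[(\cA_{\cR_t}v_t(\cdot,q_t))(h_t-T_tx)\bigr].
\]
By Lemma~\ref{lem:calc}(ii), $Q_t$ satisfies \eqref{eq:Fconvex} for the preimage of $\cG_t$ under $-T_t$. This completes the induction, and Lemma~\ref{lem:calc}(iii) gives convexity.
\end{proof}

\begin{remark}[Scope of the construction]
If $(q_t,h_t)$ follows a finite scenario tree independent of the added noise, the same induction applies at every node with the same sets $\cR_t$. The noise does not depend on the number of scenarios. It can nevertheless be very large, because $M$ is a common denominator for all basic matrices and there are many chains. It may also grow rapidly with the number of remaining stages.
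\end{remark}

\section{Exact convexity at a polynomial noise scale}\label{sec:poly}

We return to \eqref{eq:second} and assume that $W$ is integral, with columns $w_1,\dots,w_n$. Let $\Delta$ be the largest absolute value of an $m\times m$ subdeterminant of $W$, and put
\[
N:=2n\Delta,\qquad \|s\|_W:=\min\{\|y\|_1:Wy=s,\ y\in\R^n\}.
\]
Complete recourse implies $n>m$. Write $\cA_W$ and $\xi_W$ for the average and the noise associated with the list of columns, so that $\|\xi_W\|_W\le n$. Let $v^\LP(s)=\max_{\lambda\in\cD}\lambda^\top s$ be the LP relaxation.

Call a positive density $f$ on $\R^m$ \emph{$\eps$-flat} if $\log f$ is $\eps$-Lipschitz for $\|\cdot\|_W$. If $\eta_1,\dots,\eta_n$ are independent with $\eps$-Lipschitz log-densities, then $W\eta$ has an $\eps$-flat density, as one sees by integrating over the fibers of $W$. Laplace variables of scale $1/\eps$ are an example. Adding an arbitrary independent vector preserves flatness.

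\begin{theorem}[Curvature comparison]\label{thm:poly}
Let $0<\eps\le N^{-9}$, and let $\zeta$ be integrable, independent of $\xi_W$, and have an $\eps$-flat density $f$. Define
\[
\Phi(s):=\E[v(s+\zeta+\xi_W)],\qquad\Phi^\LP(s):=\E[v^\LP(s+\zeta)].
\]
For every $q$ with $\cD\neq\emptyset$, the functions
\[
\Phi-(1-\eps N^9)\Phi^\LP\qquad\text{and}\qquad(1+\eps N^9)\Phi^\LP-\Phi
\]
are convex. In particular $\Phi$ is convex, and so is $Q$ when $\omega=\zeta+\xi_W$.
\end{theorem}

\subsection{Localization to faces of the dual polytope}

By complete recourse, $\cD$ is a polytope. We may assume that exactly $m$ constraints are tight at each vertex. Indeed, this holds for generic $q$. As generic cost vectors decrease to a given $q$, the functions $v$ and $v^\LP$ decrease pointwise to their values at $q$, and the conclusion passes to the limit by dominated convergence.

Call the tight index set $B$ of a vertex a \emph{basis}, and call a subset $J$ of a basis \emph{admissible}. Then
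\[
\cD_J:=\{\lambda\in\cD:w_j^\top\lambda=q_j\text{ for }j\in J\}
\]
is a face of dimension $m-|J|$. By complementary slackness the LP relaxation has a unique solution $y(s)$. On $\cone(W_B)$ it is supported on $B$, with $y_B(s)=W_B^{-1}s$. Cramer's rule on each of these cones gives
\begin{equation}\label{eq:lplip}
\|y(s)-y(s')\|_\infty\le\Delta\|s-s'\|_W.
\end{equation}

For admissible $J$, let $v_J$ be the value function obtained from \eqref{eq:second} by dropping the sign constraints on $y_j$ for $j\in J$, while keeping integrality. Its LP relaxation has dual feasible set $\cD_J$, so $v_J$ is finite. Put
\[
u:=\cA_Wv,\qquad u_J:=\cA_Wv_J,\qquad O_J:=\{s:y_j(s)>N\text{ for all }j\in J\}.
\]

\begin{lemma}[Localization]\label{lem:local}
One has $u=u_J$ on the open set $O_J$. Moreover,
\begin{equation}\label{eq:vlip}
|v(s)-v(s')|\le N\|q\|_1(1+\|s-s'\|_W).
\end{equation}
\end{lemma}

\begin{proof}
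We use the proximity argument of \cite{CGST}. Suppose $y_j(s)\ge n\Delta$ for $j\in J$, and let $y$ be feasible for $v_J(s)$. Decomposing into circuits, write $y-y(s)=\sum_i\mu_ig_i$ with at most $n$ terms, where $\mu_i>0$ and the $g_i$ are integer vectors in $\ker W$, conformal to $y-y(s)$, with $\|g_i\|_\infty\le\Delta$. For small $t>0$ we have $y(s)+tg_i\ge0$, so $q^\top g_i\ge0$.

The point $y':=y-\sum_i\lfloor\mu_i\rfloor g_i$ is mixed-integer and costs no more than $y$. It lies coordinatewise between $y(s)$ and $y$, and $\|y'-y(s)\|_\infty\le n\Delta$. Hence $y'\ge0$, which proves $v(s)=v_J(s)$. By \eqref{eq:lplip}, this applies at $s+\xi_W$ whenever $s\in O_J$, and the first claim follows.

For $J=\emptyset$ the same argument gives $0\le v-v^\LP\le n\Delta\|q\|_1$. Together with \eqref{eq:lplip}, this proves \eqref{eq:vlip}.
\end{proof}

Inequality \eqref{eq:vlip} also passes to nongeneric $q$ by the limit above.

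\subsection{A local curvature bound}

Let $e$ be an edge of $\cD$, with tight set $I=I(e)$ of size $m-1$. Define $\nu_e\in\Z^m$ by $\nu_e^\top s=\det(W_I,s)$. The numbers $\nu_e^\top w_j$ are integers of absolute value at most $\Delta$. Label the endpoints $\lambda_\pm$ of $e$ so that
\[
\lambda_+-\lambda_-=\ell_e\nu_e,\qquad\ell_e>0.
\]
The lengths $\ell_e$ depend on $q$ and can have arbitrarily different sizes. The next bound respects each of them.

\begin{lemma}[Curvature is dominated by the edges]\label{lem:curv}
Let $J$ be admissible and $k:=m-|J|$. Then $u_J$ has a Lipschitz gradient, and $w_j^\top\nabla u_J=q_j$ for $j\in J$. For almost every $s$ and every $a\in\R^m$,
\begin{equation}\label{eq:curv}
|a^\top\nabla^2u_J(s)\,a|\le N^{2k}\sum_{e\subset\cD_J}\ell_e(\nu_e^\top a)^2.
\end{equation}
\end{lemma}

\begin{proof}
For $j=1,\dots,n$, let
\[
\beta_j:=\max_{\lambda\in\cD_J}(q_j-w_j^\top\lambda),\qquad\psi_j:=q_j-\delta_{w_j}v_J.
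\]
Increasing $y_j$ by one preserves feasibility, so $\psi_j\ge0$. The LP relaxation of $v_J(-w_j)$ has value $\beta_j-q_j$ and an optimal solution supported on a basis $B$. Multiplying this solution by $t:=|\det W_B|\le\Delta$ makes it integral. Adding it to solutions for $s+tw_j$ gives $v_J(s)\le v_J(s+tw_j)+t(\beta_j-q_j)$, that is, $\sum_{i=0}^{t-1}\psi_j(s+iw_j)\le t\beta_j$. Thus
\[
0\le\psi_j\le\Delta\beta_j.
\]

Let $\cA'$ be $\cA_W$ with one factor $A_{w_j}$ removed. It still contains an average along every column. By \eqref{eq:slide}, $\cA'\psi_j$ is therefore $\Delta\beta_j$-Lipschitz for $\|\cdot\|_W$. By \eqref{eq:slide} again, the derivative of $u_J$ along $w_j$ is $q_j-\cA'\psi_j(s-w_j/2)$. The columns span $\R^m$ and $\beta_j=0$ for $j\in J$, so the first two claims follow. Moreover, the Hessian $H$ exists and is symmetric almost everywhere, with
\[
|w_j^\top Hb|\le\Delta\beta_j\|b\|_W\qquad\text{for all $j$ and all }b\in\R^m.
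\]

Let $\bar\lambda\in\cD_J$ be the average of $n$ maximizers, one for each $\beta_j$. Its $j$th slack is at least $\beta_j/n$. Hence $\bar\lambda+Hb/(n\Delta\|b\|_W)\in\cD_J$ for $b\ne0$, and so
\begin{equation}\label{eq:range}
Hb\in n\Delta\|b\|_W\,(\cD_J-\cD_J).
\end{equation}
For $k=0$ this gives $H=0$. Assume now $k\ge1$.

Among the edge vectors of $\cD_J$, choose $\ell_1\nu_1,\dots,\ell_k\nu_k$ spanning a parallelotope of maximal $k$-dimensional volume. Every edge vector then has coordinates in $[-1,1]$ with respect to them. The face has at most $n^{k-1}$ edges and its graph is connected. Consequently,
\begin{equation}\label{eq:box}
\cD_J-\cD_J\subset n^{k-1}\sum_{i=1}^k[-1,1]\,\ell_i\nu_i.
\end{equation}
The integer matrix $(\nu_i^\top w_j)$ has rank $k$ and entries bounded by $\Delta$. Inverting a nonsingular $k\times k$ submatrix gives vectors $b_1,\dots,b_k$ with $\nu_i^\top b_j=1$ for $i=j$, $\nu_i^\top b_j=0$ for $i\ne j$, and $\|b_j\|_W\le k!\,\Delta^{k-1}$. By \eqref{eq:range}, \eqref{eq:box} and the symmetry of $H$,
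\[
|b_i^\top Hb_j|\le k!\,(n\Delta)^k\min\{\ell_i,\ell_j\}\le k!\,(n\Delta)^k\sqrt{\ell_i\ell_j}.
\]
The vector $a-\sum_i(\nu_i^\top a)b_i$ is orthogonal to every $\nu_i$, hence to the range of $H$, so it lies in $\ker H$. The Cauchy--Schwarz inequality now gives
\[
|a^\top Ha|\le k\cdot k!\,(n\Delta)^k\sum_{i=1}^k\ell_i(\nu_i^\top a)^2.
\]
Since $k\cdot k!\le k^k\le N^k$, this proves \eqref{eq:curv}.
\end{proof}

\subsection{Proof of the curvature comparison}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Translates of $f$ are $\eps$-flat, so it suffices to compare the Hessians at the origin. Fix $a\in\R^m$. For admissible $J$ and for edges $e$, define
\[
F_J:=\int_{\R_+^J}f(W_Jt)\,dt,\qquad F_\emptyset:=f(0),\qquad
\Gamma_e:=\ell_e(\nu_e^\top a)^2F_{I(e)}.
\]
These integrals are finite because $f$ is flat and integrable. The derivative of $v^\LP$ along $a$ is piecewise constant. It increases by $\ell_e|\nu_e^\top a|$ when the wall $\cone(W_{I(e)})$ is crossed in direction $a$, and the map $(t,\theta)\mapsto W_{I(e)}t+\theta a$ has Jacobian $|\nu_e^\top a|$. Hence
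\begin{equation}\label{eq:lphess}
a^\top\nabla^2\Phi^\LP(0)\,a=\sum_e\Gamma_e.
\end{equation}

The sets $S_J:=\{s:\{j:y_j(s)>N\}=J\}$, with $J$ admissible, partition $\R^m$, and $S_J\subset O_J$. Since $\Phi(s)=\E[u(s+\zeta)]$ and $u=u_\emptyset$ has a Lipschitz gradient, Lemma~\ref{lem:local} gives
\[
a^\top\nabla^2\Phi(0)\,a=\sum_J\Theta_J,\qquad
\Theta_J:=\int_{S_J}a^\top\nabla^2u_J(s)\,a\,f(s)\,ds.
\]
Both Hessians depend continuously on the base point, by flatness. We group the terms by $k=m-|J|$. Those with $k=0$ vanish by Lemma~\ref{lem:curv}.

\emph{The terms with $k=1$.}
Let $J=I=I(e)$, and let $I\cup\{j_\pm\}$ be the bases of $\lambda_\pm$. These are the only bases containing $I$. Constraint $j_\pm$ is tight at $\lambda_\pm$ and slack at $\lambda_\mp$, so $\pm\nu_e^\top w_{j_\pm}>0$. Set
\[
\theta_\pm:=N\nu_e^\top w_{j_\pm},\qquad
\pi(\theta):=NW_I\mathbf1+\frac{\theta\,w_{j_\pm}}{\nu_e^\top w_{j_\pm}}\quad\text{for }\pm\theta\ge0.
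\]
Then $s=W_It+\pi(\theta)$, with $t>0$ and $\theta_-\le\theta\le\theta_+$, parametrizes $S_I$ with Jacobian one. In these coordinates $\nu_e^\top s=\theta$ and $\|\pi(\theta)\|_W\le mN$. Also $\theta_+-\theta_-\le2N\Delta\le N^2$.

By Lemma~\ref{lem:curv}, $u_I(s)=\lambda_-^\top s+\phi(\nu_e^\top s)$, where $\phi'$ is Lipschitz and $|\phi''|\le N^2\ell_e$. For $\theta>\theta_+$ the point $W_It+\pi(\theta)$ lies in $O_{I\cup\{j_+\}}\subset O_I$, where $\nabla u=\lambda_+$. Hence $\phi'(\theta)=\ell_e$ there. Likewise $\phi'(\theta)=0$ for $\theta<\theta_-$. Thus $\int_{\theta_-}^{\theta_+}\phi''=\ell_e$, while
\[
\Theta_I=(\nu_e^\top a)^2\int_{\theta_-}^{\theta_+}\phi''(\theta)\int_{\R_+^I}f(W_It+\pi(\theta))\,dt\,d\theta.
\]
By flatness, the inner integral differs from $F_I$ by at most $(e^{\eps mN}-1)F_I\le\eps N^2F_I$. Therefore
\begin{equation}\label{eq:wall}
|\Theta_{I(e)}-\Gamma_e|\le\eps N^6\,\Gamma_e.
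\end{equation}

\emph{The terms with $k\ge2$.}
The set $S_J$ is covered by the sets $W_J\R_+^J+W_{B\setminus J}[0,N]^k$, where $B$ runs over the at most $n^k$ bases containing $J$. Changing variables and using flatness,
\[
\int_{S_J}f\le n^k\Delta N^ke^{\eps kN}F_J\le N^{2k}F_J.
\]
Let $e$ be any edge of $\cD_J$ and $I=I(e)$. For $t'\in\R_+^{I\setminus J}$ we have $f(W_Jt+W_{I\setminus J}t')\ge f(W_Jt)e^{-\eps\|t'\|_1}$. Integrating over $t$ and $t'$ gives $F_J\le\eps^{k-1}F_{I}$. Together with \eqref{eq:curv}, this yields
\[
|\Theta_J|\le N^{4k}\eps^{k-1}\sum_{e\subset\cD_J}\Gamma_e.
\]
A given edge lies in $\binom{m-1}{k-1}$ faces of dimension $k$. The total coefficient of $\Gamma_e$ in these bounds is thus
\[
\sum_{k=2}^m\binom{m-1}{k-1}N^{4k}\eps^{k-1}
=N^4\bigl((1+\eps N^4)^{m-1}-1\bigr)\le2(m-1)\eps N^8\le(N-2)\eps N^8.
\]
Adding \eqref{eq:wall} and using \eqref{eq:lphess}, we obtain
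\[
\bigl|a^\top\nabla^2\Phi(0)\,a-a^\top\nabla^2\Phi^\LP(0)\,a\bigr|\le\eps N^9\,a^\top\nabla^2\Phi^\LP(0)\,a.
\]
This proves both convexity statements.
\end{proof}

\section{Normal distributions and decision quality}\label{sec:gauss}

A normal variable has no uniform summand, because its characteristic function has no zeros. It is, however, exponentially close to a variable that has two.

\begin{lemma}[Approximate factorization]\label{lem:gauss}
There are absolute constants $C_0,c_0>0$ with the following property. Let $0<\eps\le1$ and $\tau\ge C_0/\eps$, and let $G$ be standard normal. Then $\tau G$ can be coupled with a sum $V=U+U'+\eta$ of independent variables so that
\[
\E\bigl[(1+|\tau G-V|)\,\mathbf1_{\{\tau G\ne V\}}\bigr]\le C_0\tau e^{-c_0\eps^2\tau^2}.
\]
Here $U,U'$ are uniform on $[-\frac12,\frac12]$, and $\eta$ is integrable with an $\eps$-Lipschitz log-density.
\end{lemma}

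The proof is given in Appendix~\ref{app:gauss}.

\begin{theorem}[Two-stage bound and decision quality]\label{thm:gauss}
There are absolute constants $C_1,c_1>0$ with the following property. Let $W$ and $N$ be as in Section~\ref{sec:poly}, and let $q,T$ be deterministic. Let $\omega=h+Z$, where $h$ is integrable and $Z$ is an independent centered normal vector with covariance $\Sigma\succeq2\tau^2WW^\top$, $\tau\ge C_1N^9$. Then there is a convex $\widetilde Q$ with
\[
\sup_x|Q(x)-\widetilde Q(x)|\le\eps_*:=C_1N^{11}\|q\|_1\exp(-c_1\tau^2/N^{18}).
\]
Moreover, for all $x,x'$,
\begin{equation}\label{eq:cut}
Q(x')\ge Q(x)+\nabla Q(x)^\top(x'-x)-\eps_*\bigl(2+\|T(x'-x)\|_W/\tau\bigr).
\end{equation}
If $X$ is convex and $TX$ has diameter $D$ in $\|\cdot\|_W$, every first-order stationary point of \eqref{eq:first} is therefore globally optimal up to $\eps_*(2+D/\tau)$.
\end{theorem}

\begin{proof}
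In law, $Z=\tau WG+\tau WG'+Z'$, with independent standard normal vectors $G,G'\in\R^n$ and an independent normal $Z'$. Apply Lemma~\ref{lem:gauss} with $\eps=N^{-9}$ independently to the coordinates of $G$. This gives a vector $V$ with $WV=\xi_W+W\eta$, where $W\eta$ has an $\eps$-flat density. By Theorem~\ref{thm:poly}, $s\mapsto\E[v(s+WV)]$ is convex. Hence so is
\[
\widetilde Q(x):=\E[v(h+WV+\tau WG'+Z'-Tx)].
\]
By \eqref{eq:vlip}, the function $\varphi(s):=\E[v(s+\tau WG)-v(s+WV)]$ satisfies
\[
|\varphi|\le nN\|q\|_1C_0\tau e^{-c_0\tau^2/N^{18}}\le\eps_*
\]
for $c_1=c_0/2$ and $C_1$ large enough. Since $Q(x)-\widetilde Q(x)=\E[\varphi(h+\tau WG'+Z'-Tx)]$, the first claim follows.

Differentiating the density of $G'$ shows that the derivative of $\E[\varphi(\cdot+\tau WG')]$ along $Wy$ is at most $\eps_*\E|y^\top G'|/\tau\le\eps_*\|y\|_1/\tau$ in absolute value. Thus
\[
|(\nabla Q(x)-\nabla\widetilde Q(x))^\top(x'-x)|\le\eps_*\|T(x'-x)\|_W/\tau,
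\]
and \eqref{eq:cut} follows from the gradient inequality for $\widetilde Q$. At a stationary point, $(c+\nabla Q(x))^\top(x'-x)\ge0$ for all $x'\in X$, which gives the last claim.
\end{proof}

For totally unimodular $W$ and $\Sigma=\sigma^2I$, a uniform error $\kappa\|q\|_1$ with $\kappa\le1/2$ is thus reached at $\sigma=n^{O(1)}\sqrt{\log(1/\kappa)}$. A first-order total-variation bound requires $\sigma$ to grow like $1/\kappa$.

\begin{theorem}[Multistage bound]\label{thm:gaussmulti}
In the model of Section~\ref{sec:multi}, let $\omega_t=h_t+\sigma Z_t$, with $Z_t$ standard normal and independent of $(q_t,h_t)$. There are $C_2,c_2>0$, independent of $\sigma$ and of the laws of the $h_t$, such that for every $\sigma\ge C_2$ there are convex functions $\widetilde Q_t$ with
\[
\sup_x|Q_t(x)-\widetilde Q_t(x)|\le C_2e^{-c_2\sigma^2},\qquad t=1,\dots,\bar t.
\]
\end{theorem}

\begin{proof}
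Take $\cR_t$ from Theorem~\ref{thm:multi}, and set $\tau^2:=\sigma^2/\max_t\sum_{r\in\cR_t}|r|^2$. In law, $\sigma Z_t=\sum_{r\in\cR_t}\tau G_rr+Z_t'$, with independent standard normal $G_r$ and an independent normal $Z_t'$. Replace each $\tau G_r$ by the variable of Lemma~\ref{lem:gauss} with $\eps=1$. The new right-hand sides contain $\xi_{\cR_t}$ as an independent summand, so their cost-to-go functions $\widetilde Q_t$ are convex. By \eqref{eq:dp}, \eqref{eq:coarse} and the coupling,
\[
\|Q_t-\widetilde Q_t\|_\infty\le\|Q_{t+1}-\widetilde Q_{t+1}\|_\infty+C_t'\tau e^{-c_0\tau^2},
\]
where $C_t'$ depends only on $C_t$ and $\cR_t$. Summing over the stages proves the bound.
\end{proof}

\section{Obstructions and optimality}\label{sec:obstr}

The first result complements the slice obstruction of \cite[Section~3]{Kry}. Coordinate averages remain insufficient when they slide and carry arbitrary weights of bounded support.

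\begin{proposition}[Oblique directions are necessary]\label{prop:oblique}
Let
\[
v(s)=\min\{y:y\ge s_1,\ y\ge s_2,\ y\in\Z_+\}=\lceil\max(s_1,s_2)\rceil^+.
\]
If $\xi_1,\xi_2$ are independent and $\E e^{\alpha|\xi_i|}<\infty$ for some $\alpha>0$, then $\Phi(s):=\E[v(s+\xi)]$ is not convex.
\end{proposition}

\begin{proof}
Suppose that $\Phi$ is convex. Taking the limit over integers $k\to\infty$ shows that
\[
\Psi(s):=\lim_k\bigl(\Phi(s+k\mathbf1)-k\bigr)=\E\lceil\max(s_1+\xi_1,s_2+\xi_2)\rceil
\]
is convex. For fixed $b\in\R$, the function $t\mapsto\Psi(b+t,t)-t$ is convex and periodic, hence constant. So $\E[\lceil V_b+t\rceil-(V_b+t)]$ is constant in $t$, where $V_b:=\max(b+\xi_1,\xi_2)$. The sawtooth has a nonzero first Fourier coefficient, and therefore $\E e^{2\pi iV_b}=0$ for every $b$.

This says that $\kappa*\mu=0$, where $\kappa(t):=e^{2\pi it^+}$ and $\mu$ is the complex measure $\mu(S):=\E[e^{2\pi i\xi_2}\mathbf1_{\{\xi_2-\xi_1\in S\}}]$. The distribution $\kappa''-2\pi i\kappa'$ is $2\pi i$ times the Dirac mass at zero, so $\mu=0$. Taking Fourier transforms gives $\chi_1(\theta)\chi_2(2\pi-\theta)=0$ for all real $\theta$, where $\chi_i$ is the characteristic function of $\xi_i$. Both factors are real analytic and neither vanishes identically, a contradiction.
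\end{proof}

\begin{remark}[One more direction suffices here]
In this example $\delta_a\delta_bv\ge0$ whenever $a,b$ are equal or cyclically consecutive in the list $e_1,\mathbf1,e_2,-e_1,-\mathbf1,-e_2$. Indeed, $\max(z_1,z_2,0)$ is convex and submodular, and its increment along $\mathbf1$ is nondecreasing. The argument following \eqref{eq:mixed} shows that $\cR=\{e_1,e_2,\mathbf1\}$ convexifies $v$.
\end{remark}

\begin{proposition}[Rationality is necessary]
Let
\[
v(s)=\min\{y_3:y_1\ge s_1,\ y_2\ge s_2,\ y_3\ge y_1+\sqrt2\,y_2,\ y\in\Z^2\times\R_+\}.
\]
There is no integrable random vector $\xi$ for which $\Phi(s):=\E[v(s+\xi)]$ is convex.
\end{proposition}

\begin{proof}
Here $v(s)=(\lceil s_1\rceil+\sqrt2\lceil s_2\rceil)^+$, so $\Phi$ is bounded on every line with direction $b=(\sqrt2,-1)$. If $\Phi$ is convex, it is constant on these lines. Put $V_t:=\lceil\xi_1+\sqrt2\,t\rceil+\sqrt2\lceil\xi_2-t\rceil$. For $k\in\Z^2$,
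\[
\E(V_t+k_1+\sqrt2\,k_2)^+=\Phi(k+tb)=\Phi(k).
\]
Since $\Z+\sqrt2\,\Z$ is dense, $\E(V_t+z)^+$ is independent of $t$ for every real $z$. So the law of $V_t$ is independent of $t$. But $V_t$ determines the integer $\lceil\xi_2-t\rceil$, whose law depends on $t$.
\end{proof}

\begin{proposition}[Optimality of the normal rate]
Let $\xi$ be centered normal with variance $\sigma^2$, and let $\Phi(s):=\E\lceil s+\xi\rceil^+$. Let $\widetilde\Phi$ be convex and $d:=\|\Phi-\widetilde\Phi\|_\infty$.
\begin{enumerate}
\item[(i)] One has $d\ge e^{-2\pi^2\sigma^2}/(2\pi)$.
\item[(ii)] If $\widetilde\Phi(s)=\E[\widetilde v(s+\xi)]$ for a convex $\widetilde v$, which may depend on $\sigma$, then $d\ge(48\sqrt{2\pi}\,\sigma)^{-1}-O(\sigma^{-2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume $d<\infty$. The function $\widetilde\Phi(s)-s$ is convex and bounded on $[0,\infty)$, so it has a limit $\alpha$ at $+\infty$. Along integers $k\to\infty$, $\Phi(k+t)-(k+t)$ converges to the periodic function $P(t):=\E[\lceil t+\xi\rceil-(t+\xi)]$. Hence $\|P-\alpha\|_\infty\le d$. The first Fourier coefficient of $P$ has modulus $e^{-2\pi^2\sigma^2}/(2\pi)$, which proves (i). The mean of $P$ is $\frac12$, so $\alpha\ge\frac12-d$.

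In case (ii), Jensen's inequality gives $\widetilde v\le\widetilde\Phi$. Thus $\widetilde v$ is bounded above near $-\infty$, and $\widetilde v(s)-s$ is bounded above near $+\infty$. By convexity, the first function is nondecreasing and the second is nonincreasing. By monotone convergence, their infima are $\widetilde\Phi(-\infty)\ge-d$ and $\alpha$. It follows that $\widetilde v(s)\ge(s+\frac12)^+-d$. Comparing $\widetilde\Phi$ and $\Phi$ at $s=-\frac12$ gives
\[
2d\ge\int_0^\infty\mathbb P(\xi>t)\,dt-\sum_{k\ge0}\mathbb P(\xi>k+\tfrac12)=\frac1{24\sqrt{2\pi}\,\sigma}+O(\sigma^{-2}),
\]
by the Euler--Maclaurin formula for the midpoint rule.
\end{proof}

Part (ii) explains why Section~\ref{sec:gauss} keeps the integer value function and perturbs the distribution. A convex substitute for $v$ under the original distribution cannot reach the exponential rate.

\section{Conclusion}

The convexity of simple integer recourse under a uniform summand extends to every rational mixed-integer model with complete recourse, and to any finite number of stages. Exact convexity also gives exponentially accurate convex approximations under normal distributions.

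These results concern the shape of the expected cost. Evaluating $v$ still requires solving a mixed-integer program, and our worst-case noise levels are far larger than the example in Section~\ref{sec:obstr} needs. One construction has bounded support and the other has polynomial scale. We do not know whether a support of radius polynomial in $n$ and $\Delta$ is always possible. A natural candidate is a sum of polynomially many independent copies of $\xi_W$.

\appendix

\section{Approximate factorization of the normal distribution}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
In this proof $C$ and $c$ denote positive absolute constants, and $\tau\ge1/\eps\ge1$. Let $\gamma$ be the density of $\tau G$ and $\Lambda$ that of $U+U'$. Write $\|\varphi\|_*:=\int(1+|t|)|\varphi(t)|\,dt$. By maximal coupling, it suffices to find a density $\rho$ with finite first moment and $\eps$-Lipschitz logarithm such that
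\[
\|\Lambda*\rho-\gamma\|_*\le C\tau e^{-c\eps^2\tau^2}.
\]

We invert $\Lambda$ by a truncated form of the logistic representation of the Bernoulli polynomials \cite{Sun}. Let $L$ be the sum of two independent variables with density $\frac\pi2\operatorname{sech}^2(\pi t)$. It is symmetric, has variance $1/6$, and satisfies
\[
\E e^{\theta L}=\Bigl(\frac{\theta/2}{\sin(\theta/2)}\Bigr)^2=\frac1{\widehat\Lambda(\theta)},\qquad|\theta|<2\pi.
\]
Define $\rho_0:=\gamma\mu$, where
\[
\mu(t):=\E\bigl[e^{L^2/(2\tau^2)}\cos(tL/\tau^2)\,\mathbf1_{\{|L|\le\tau^2\}}\bigr].
\]
On the truncation event $e^{L^2/(2\tau^2)}\le e^{|L|/2}$. Together with Chebyshev's inequality, this gives
\begin{equation}\label{eq:mu}
|\mu|\le C,\qquad|\mu'(t)|\le C|t|\tau^{-4},\qquad\mu(0)\ge5/6.
\end{equation}
The Fourier transform of $\rho_0$ is
\[
\widehat\rho_0(\theta)=e^{-\tau^2\theta^2/2}\,\E\bigl[e^{\theta L}\mathbf1_{\{|L|\le\tau^2\}}\bigr].
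\]
For $|\theta|\le4$ we get $|\widehat\Lambda\widehat\rho_0-\widehat\gamma|\le e^{-\tau^2}\E e^{5|L|}$. For $|\theta|>4$, both $|\widehat\Lambda\widehat\rho_0|$ and $\widehat\gamma$ are at most $e^{-\tau^2\theta^2/4}$. Fourier inversion gives $\|\Lambda*\rho_0-\gamma\|_\infty\le Ce^{-\tau^2}$. Using this bound for $|t|\le\tau^2+1$, and $|\rho_0|\le C\gamma$ elsewhere, we obtain
\[
\|\Lambda*\rho_0-\gamma\|_*\le Ce^{-c\tau^2}.
\]

It remains to repair the tails. Let $b:=\beta\eps\tau^2$ for a small absolute constant $\beta>0$. By \eqref{eq:mu}, on $[-b,b]$ we have $\mu\ge\frac12$ and $|(\log\rho_0)'|\le b\tau^{-2}+Cb\tau^{-4}\le\eps$. Put
\[
\rho_1(t):=\begin{cases}\rho_0(t),&|t|\le b,\\ \rho_0(b)e^{-\eps(|t|-b)},&|t|>b.\end{cases}
\]
Since $\rho_0$ is even, $\log\rho_1$ is $\eps$-Lipschitz. From $|\rho_0|\le C\gamma$, $1/\eps\le\tau$ and $\int\rho_0=\mathbb P(|L|\le\tau^2)$, integration of the tails gives
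\[
\|\rho_1-\rho_0\|_*\le C\tau e^{-c\eps^2\tau^2},\qquad
\Bigl|\int\rho_1-1\Bigr|\le Ce^{-c\eps^2\tau^2},\qquad\|\rho_1\|_*\le C\tau.
\]
For $\eps\tau\ge C_0$ with $C_0$ large, $\int\rho_1\ge\frac12$. Convolution with $\Lambda$ at most doubles $\|\cdot\|_*$, so $\rho:=\rho_1/\int\rho_1$ has the required properties.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BV} R. Beier and B. V\"ocking, \emph{Typical properties of winners and losers in discrete optimization}, SIAM J. Comput. 35 (2006), 855--881.
\bibitem{BJ} C. E. Blair and R. G. Jeroslow, \emph{The value function of a mixed integer program: I}, Discrete Math. 19 (1977), 121--138.
\bibitem{BGT} W. Bruns, J. Gubeladze, and N. V. Trung, \emph{Normal polytopes, triangulations, and Koszul algebras}, J. Reine Angew. Math. 485 (1997), 123--160.
\bibitem{CGST} W. Cook, A. M. H. Gerards, A. Schrijver, and \'E. Tardos, \emph{Sensitivity theorems in integer linear programming}, Math. Program. 34 (1986), 251--264.
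\bibitem{DM} W. Dahmen and C. A. Micchelli, \emph{Convexity of multivariate Bernstein polynomials and box spline surfaces}, Studia Sci. Math. Hungar. 23 (1988), 265--287.
\bibitem{ER} F. Eisenbrand and T. Rothvoss, \emph{A parameterized linear formulation of the integer hull}, Proc. SODA, 2026.
\bibitem{Gom} R. E. Gomory, \emph{Some polyhedra related to combinatorial problems}, Linear Algebra Appl. 2 (1969), 451--558.
\bibitem{HH} C. Haase and J. Hofmann, \emph{Convex-normal (pairs of) polytopes}, Canad. Math. Bull. 60 (2017), 510--521.
\bibitem{KSV} W. K. Klein Haneveld, L. Stougie, and M. H. van der Vlerk, \emph{Simple integer recourse models: convexity and convex approximations}, Math. Program. 108 (2006), 435--473.
\bibitem{Kry} A. Kryeziu, \emph{Residual centering and error bounds for convex approximation of mixed-integer recourse}, arXiv:2608.00245, 2026.
\bibitem{KRU} A. Kryeziu, W. Romeijnders, and E. Ursavas, \emph{Vitali variation error bounds for expected value functions}, Oper. Res. Lett. 56 (2024), 107157.
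\bibitem{Lig} K. Ligthart, \emph{Value functions of separable convex integer programs are periodically convex}, arXiv:2606.30330, 2026.
\bibitem{MSW} K. Murota, H. Saito, and R. Weismantel, \emph{Optimality criterion for a class of nonlinear integer programs}, Oper. Res. Lett. 32 (2004), 468--472.
\bibitem{RSVK} W. Romeijnders, R. Schultz, M. H. van der Vlerk, and W. K. Klein Haneveld, \emph{A convex approximation for two-stage mixed-integer recourse models with a uniform error bound}, SIAM J. Optim. 26 (2016), 426--447.
\bibitem{RL} W. Romeijnders and N. van der Laan, \emph{Benders decomposition with scaled cuts for multistage stochastic mixed-integer programs}, Optimization Online, 2024.
\bibitem{RVK} W. Romeijnders, M. H. van der Vlerk, and W. K. Klein Haneveld, \emph{Convex approximations for totally unimodular integer recourse models: a uniform error bound}, SIAM J. Optim. 25 (2015), 130--158.
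\bibitem{Sun} P. Sun, \emph{Moment representation of Bernoulli polynomial, Euler polynomial and Gegenbauer polynomials}, Statist. Probab. Lett. 77 (2007), 748--751.
\bibitem{BR} E. R. van Beesten and W. Romeijnders, \emph{Parametric error bounds for convex approximations of two-stage mixed-integer recourse models with a random second-stage cost vector}, Oper. Res. Lett. 50 (2022), 541--547.
\bibitem{BRM} E. R. van Beesten, W. Romeijnders, and D. P. Morton, \emph{Pragmatic distributionally robust optimization for simple integer recourse models}, arXiv:2206.13250, 2022.
\bibitem{LRV} N. van der Laan, W. Romeijnders, and M. H. van der Vlerk, \emph{Higher-order total variation bounds for expectations of periodic functions and simple integer recourse approximations}, Comput. Manag. Sci. 15 (2018), 325--349.
\bibitem{Vlerk} M. H. van der Vlerk, \emph{Convex approximations for complete integer recourse models}, Math. Program. 99 (2004), 297--310.
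\bibitem{ZS} S. Zhang and X. A. Sun, \emph{Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization}, arXiv:1912.13278.
\end{thebibliography}

\end{document}
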